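\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,url}

\newcommand{\pass}{\mathsf{pass}}
\newcommand{\mask}{\mathsf{mask}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Actr}{\mathcal{A}^{N\text{-}\mathrm{ctr}}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\nxt}{\mathrm{succ}}
\newcommand{\Rnn}{\mathbb{R}_{\ge 0}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A One-Invariant Soundness Proof for\\ Moore-Machine Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{monitor} that receives its log over a narrow channel benefits from a
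\emph{filter} that blanks out irrelevant events. Waga and Hasuo build such a
filter, a Moore machine with a bounded buffer, from a pattern timed automaton.
Their main theorem is \emph{soundness}: no event is masked in a segment that
the pattern accepts, time being measured from the event before the segment.
We give a simpler proof. With an evident misprint in the filter's definition
corrected, it covers every pattern, buffer size and one-clock determinization
that the construction allows. It rests on one invariant: the counter attached
to a run bounds how far back a masked event of that run can lie. No formula for
the counter and no division of the match into blocks are needed. In the
\emph{untimed} setting, the invariant also leads to an exact description of
the passed positions, and shows that each state need keep only its largest
positive counter.
\end{abstract}

\section{Introduction}

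\subsection{Monitoring and Filtering}
\IEEEPARstart{M}{onitoring} a cyber-physical system often means locating the
segments of a log that fit a pattern. When events carry time stamps, this task
is called \emph{timed pattern matching}~\cite{UFAM14,WAH16}. In an embedded
system the log may have to cross a slow link before it reaches the monitor, so
it pays to discard useless events at the sensor.

Waga and Hasuo~\cite{WH18} do this with a finite-state Moore machine
$\M_{\A,N}$, built from a pattern automaton $\A$ and a buffer size $N$. Each
event enters the buffer with the label $\mask$. The machine follows the runs
of $\A$ from all starting positions, and gives each run a counter that cycles
through $1,\dots,N$. When a run with counter $c$ accepts, or when $c=N$, the
latest $c$ events are relabeled $\pass$.

\begin{example}
Take the pattern $\mathtt{aa}^{*}\mathtt{b}$ and $N=2$. The filter turns
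$\mathtt{baabb}$ into $\bot\mathtt{aab}\bot$, where $\bot$ marks a masked
event. It must decide on the first $\mathtt{a}$ before it sees the
$\mathtt{b}$ that completes the match. That $\mathtt{a}$ is saved because a
counter reaches $2$.
\end{example}

The timed filter is the main contribution of~\cite{WH18}, and the theorem about
it is soundness~\cite[Thm.~IV.8]{WH18}. If $\A$, started at the time of event
$i-1$, accepts the events $i,\dots,j$, then all of them are passed.

\subsection{Counters as Bounds}
The original proof treats the counter as an exact measurement. It computes the
counter along a match as a residue modulo $N$, locates the moments at which it
equals $N$, and covers the match by blocks of length $N$ and a final piece.

We treat the counter as a bound. Along a run that begins at position $i$, we
maintain the following statement.
\begin{quote}
At position $t$ the filter holds the run's configuration with some counter
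$c$ such that the positions $i,\dots,t-c$ are passed.
\end{quote}
An ordinary step increases both $t$ and $c$, so it creates no new obligation.
Overflow and acceptance both pass the remaining $c$ positions. Where the
overflows occur, and how many there are, plays no part.

\subsection{Contribution}
\begin{itemize}
\item A proof of timed soundness by this invariant (Thm.~\ref{thm:sound}). It
  is for the filter of~\cite{WH18} itself, with a misprint corrected
  (Remark~\ref{rem:reading}), and it uses only definitions.
\item In the untimed setting, an exact description of the passed positions
  (Thm.~\ref{thm:exact}). The three untimed theorems of~\cite{WH18} then become
  inclusions between languages.
\item Also in the untimed setting, a sound filter whose non-buffer part has at
  most $(N+1)^{|S|}$ states, where $S$ is the state set of the pattern
  (Prop.~\ref{prop:prune}). It discards the exact counter values on which the
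  original proof depends.
\end{itemize}

\subsection{Organization}
Notation is in~\S\ref{sec:prelim}. The timed filter and the whole proof of its
soundness are in~\S\ref{sec:timed}. The untimed consequences are stated
in~\S\ref{sec:untimed} and proved in the appendix; the main proof does not
depend on them. Earlier work is compared in~\S\ref{sec:related}.

\section{Preliminaries}\label{sec:prelim}
We write $[i,j]$ for the set of integers $k$ with $i\le k\le j$; it is empty if
$j<i$. For an alphabet $\Sigma$, let $\Sigma_\bot=\Sigma\cup\{\bot\}$ with
$\bot\notin\Sigma$.

The \emph{buffer size} $N$ is a positive integer. A \emph{counter} is an
element $c$ of $[0,N]$. Its next value $c^{+}$ is $c+1$ if $c<N$, and $1$ if
$c=N$.

A \emph{Moore machine} has finitely many states, an initial state $q_0$, a
transition function $\Delta$ and an output function $\Lambda$. On input
$x_1\dots x_m$ it visits $q_t=\Delta(q_{t-1},x_t)$ and outputs
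$\Lambda(q_0)\dots\Lambda(q_{m-1})$.

\section{Soundness of Moore-Machine Filtering I: Timed}\label{sec:timed}
The first three subsections recall the setting of~\cite[\S IV]{WH18}.

\subsection{Problem Formulation}
\begin{definition}[timed word]
A \emph{timed word} over $\Sigma$ is a sequence
$w=(a_1,\tau_1)\dots(a_n,\tau_n)$ with $a_t\in\Sigma$ and real time stamps
$0<\tau_1<\dots<\tau_n$. Put $\tau_0=0$. The \emph{dwell times} are
$d_t=\tau_t-\tau_{t-1}$. For $1\le i\le j\le n$, the segment
$w(i,j)-\tau_{i-1}$ is the timed word with characters $a_i,\dots,a_j$ and dwell
times $d_i,\dots,d_j$.
\end{definition}

\begin{definition}[timed automaton~\cite{AD94}]
A \emph{timed automaton (TA)} $\A=(\Sigma,S,s_0,S_F,C,E)$ has finite sets $S$,
$C$ and $E$ of states, clocks and transitions, an initial state $s_0$, and
accepting states $S_F\subseteq S$. A transition $(s,a,\delta,\lambda,s')$
carries a character $a$, a clock constraint $\delta$ and a set
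$\lambda\subseteq C$.

A \emph{configuration} is a pair $(s,\nu)$ with $s\in S$ and
$\nu\colon C\to\Rnn$. The transition above gives a \emph{step}
$(s,\nu)\xrightarrow{a,d}(s',\nu')$ if $\nu+d$ satisfies $\delta$ and $\nu'$
is $\nu+d$ with the clocks in $\lambda$ reset to $0$. A \emph{run} over a timed
word is a sequence of steps from $(s_0,\mathbf{0})$, labeled by the word's
characters and dwell times. The language $L(\A)$ consists of the timed words
that have a run ending in $S_F$.
\end{definition}

\subsection{One-Clock Determinization}
Let $\B$ be a TA with clocks $C$ and initial state $p_0$. A \emph{one-clock
determinization} of $\B$ (\cite[\S5.3]{KT09}, \cite[Def.~IV.5]{WH18}) is a
deterministic TA whose only clock $y\notin C$ is reset by every transition. The
successor of a state $\cS$ therefore depends only on the character $a$ and the
dwell time $d$. We denote it by $\nxt(\cS,a,d)$; as in the construction
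of~\cite{WH18}, it is taken to be always defined.

A state $\cS$ is a finite set of pairs $(p,Z)$, where $p$ is a state of $\B$
and $Z$ is a set of valuations of $C\cup\{y\}$. We say that such a $p$
\emph{occurs} in $\cS$, and we put
\[
 \Conf(\cS)=\{(p,\nu|_C)\mid (p,Z)\in\cS,\ \nu\in Z\}.
\]
We use two of the defining conditions.
\begin{itemize}
\item[(D1)] The initial state is $\cS_0=\{(p_0,\{\mathbf{0}\})\}$.
\item[(D2)] If $\gamma\in\Conf(\cS)$ and $\gamma\xrightarrow{a,d}\gamma'$ is a
  step of $\B$, then $\gamma'\in\Conf(\nxt(\cS,a,d))$.
\end{itemize}
These are Conditions 6 and 4 of~\cite[Def.~IV.5]{WH18}, the latter with the
value of $y$ forgotten. They are thus hypotheses of the original theorem. The
other conditions concern the shape of the sets $Z$, the guards and the
accepting states, and we do not need them.

\subsection{Construction of the Filter $\M_{\A,N}$}
\begin{definition}[{the filter~\cite[Def.~IV.7]{WH18}}]\label{def:filter}
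Let $\A=(\Sigma,S,s_0,S_F,C,E)$ be a TA. The TA $\Actr$ over $\Sigma_\bot$ has
states $S\times[0,N]$, initial state $(s_0,0)$, clocks $C$, and the transitions
\begin{itemize}
\item $((s,c),a,\delta,\lambda,(s',c^{+}))$ for
  $(s,a,\delta,\lambda,s')\in E$ and $c\in[0,N]$;
\item the loops $((s_0,0),a,\mathbf{true},C,(s_0,0))$ for $a\in\Sigma_\bot$.
\end{itemize}
Its accepting states are $S_F\times[0,N]$. We call $(s,c)$ \emph{releasing} if
$s\in S_F$ or $c=N$.

Fix a one-clock determinization of $\Actr$. A state of $\M_{\A,N}$ consists of
a state $\cS$ of the determinization and a buffer
$(l_1,\dots,l_N)\in\{\pass,\mask\}^N$. Its output is $l_1$. The initial state
is $(\cS_0,\mask^N)$. On input $(a,d)\in\Sigma_\bot\times\Rnn$, the machine
\begin{enumerate}
\item moves to $\cS'=\nxt(\cS,a,d)$;
\item shifts the buffer to $(l_2,\dots,l_N,\mask)$;
\item for each releasing $(s,c)$ that occurs in $\cS'$, writes $\pass$ in the
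  last $c$ cells.
\end{enumerate}
\end{definition}

\begin{remark}[agreement with the original]\label{rem:reading}
In~\cite{WH18}, items 2 and 3 form a rule with three cases. If a counter equals
$N$, all cells receive $\pass$. Otherwise, if an accepting state occurs, the
last $\psi$ cells do, where $\psi$ is the largest counter of such a state.
Otherwise the buffer is only shifted. This is the rule above, the largest
releasing counter being $N$, $\psi$ or absent. (For $\psi=0$ the printed rule
leaves the new cell undefined. We take $\mask$; the other choice would only
pass more.)

The printed timed rule tests $\cS$ in place of $\cS'$. This is a misprint: the
untimed rule and the soundness proof in~\cite{WH18} both use the successor.
Testing $\cS$ would mask the word $(\mathtt a,1)$ for $N=1$ and the one-letter
pattern $\mathtt a$.
\end{remark}

To filter $w$, the machine reads $(a_1,d_1)\dots(a_n,d_n)(\bot,0)^N$, which is
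the padded word $w(\bot,\tau_n)^N$ written with dwell times. Let $\cS_t$ be the
state of the determinization after $t$ inputs. We number the $n+N$ outputs
$b_{1-N},\dots,b_n$, and call position $k$ \emph{passed} if $b_k=\pass$. Thus
$b_1\dots b_n$ is the word $w'$ of~\cite[Thm.~IV.8]{WH18}. The first $N$
outputs are padding, written $\mask^N$ there; we need no assumption on them.

\subsection{Soundness}
\begin{theorem}[{soundness~\cite[Thm.~IV.8]{WH18}}]\label{thm:sound}
Let $\A$ be a TA, let $N\ge1$, and let $\M_{\A,N}$ be built from any one-clock
determinization of $\Actr$. Let $w$ be a timed word of length $n$, and let
$1\le i\le j\le n$. If $w(i,j)-\tau_{i-1}\in L(\A)$, then $b_k=\pass$ for every
$k\in[i,j]$.
\end{theorem}

\begin{proof}
After $t$ inputs, number the buffer cells $t-N+1,\dots,t$. A cell keeps its
number under shifts, and $b_k$ is the final content of cell $k$. Each cell
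starts as $\mask$ and can be overwritten only by $\pass$. Hence
\begin{equation}\label{eq:buffer}
\begin{aligned}
 k\text{ is passed}\iff{}& k\in[t-c+1,\,t]\text{ for some $t$ and some}\\
 &\text{releasing $(s,c)$ that occurs in $\cS_t$.}
\end{aligned}
\end{equation}

Take an accepting run $(r_t,\nu_t)_{t\in[i-1,j]}$ of $\A$ over the segment, so
that $(r_{i-1},\nu_{i-1})=(s_0,\mathbf 0)$. We show by induction that for each
$t\in[i-1,j]$ there is a counter $c$ with
\begin{equation}\label{eq:inv}
 ((r_t,c),\nu_t)\in\Conf(\cS_t)
 \quad\text{and}\quad
 \text{all of $[i,\,t-c]$ passed.}
\end{equation}

For $t=i-1$ take $c=0$; the interval is empty. The configuration
$((s_0,0),\mathbf 0)$ is present initially by (D1). It remains present by (D2),
since the loops lead from it to itself.

Suppose \eqref{eq:inv} holds for $t<j$ and $c$. By (D2) we have
$((r_{t+1},c^{+}),\nu_{t+1})\in\Conf(\cS_{t+1})$. If $c<N$, the new interval
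$[i,\,t+1-c^{+}]$ equals the old one. If $c=N$, the new interval is $[i,t]$.
Then $(r_t,c)$ is releasing, so \eqref{eq:buffer} supplies the missing
positions $[t-c+1,t]$.

Finally, take $c$ as in \eqref{eq:inv} for $t=j$. Since $r_j\in S_F$, the state
$(r_j,c)$ is releasing. So $[i,j-c]$ is passed by \eqref{eq:inv}, and
$[j-c+1,j]$ by \eqref{eq:buffer}.
\end{proof}

\section{Soundness of Moore-Machine Filtering II: Untimed}\label{sec:untimed}

\subsection{Construction of the Filter}
Now let $\A=(\Sigma,S,s_0,S_F,E)$ be a nondeterministic finite automaton (NFA),
and let $w=a_1\dots a_n\in\Sigma^*$. The untimed
filter~\cite[Def.~III.3]{WH18} reads $w\bot^N$. Its non-buffer part starts at
$\cS_0=\{(s_0,0)\}$, and on the character $a$ it moves from $\cS$ to
\begin{equation}\label{eq:subset}
 \{(s_0,0)\}\cup\{(s',c^{+})\mid (s,c)\in\cS,\ (s,a,s')\in E\}.
\end{equation}
The labels are updated as in Def.~\ref{def:filter}. The buffer also stores the
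characters, and the filter emits $a_k$ if $k$ is passed and $\bot$ otherwise.

With clocks and dwell times omitted and $\Conf(\cS)=\cS$, conditions (D1) and
(D2) hold by construction. The proof of Thm.~\ref{thm:sound} therefore applies
unchanged.

\subsection{Properties of the Filter}
Since \eqref{eq:subset} involves no approximation, there is a converse. Define
\[
 L_N(\A)=L(\A)\cup\{u\in(\Sigma^N)^*\mid \A\text{ has a run over }u\},
\]
where the run starts at $s_0$ but need not accept.

\begin{theorem}[passed positions]\label{thm:exact}
Let $\A$ be an NFA. The untimed filter $\M_{\A,N}$ passes $k\in[1,n]$ if and
only if $a_i\dots a_j\in L_N(\A)$ for some $i,j$ with $1\le i\le k\le j\le n$.
\end{theorem}

\begin{corollary}[{\cite[Thms.~III.7--III.9]{WH18}}]\label{cor:untimed}
Let $\A$ be an NFA.
\begin{itemize}
\item (Soundness) $\M_{\A,N}$ passes every position that lies in a factor of
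  $w$ belonging to $L(\A)$.
\item (Completeness) If all words in $L(\A)$ have length at most $N$, then for
  some NFA $\A'$ with $L(\A')=L(\A)$, the filter $\M_{\A',N}$ passes no other
  position of any input word.
\item (Monotonicity) For each integer $m\ge1$, every position masked by
  $\M_{\A,N}$ is masked by $\M_{\A,mN}$.
\end{itemize}
\end{corollary}

The interval in \eqref{eq:inv} shrinks as $c$ grows, so a larger counter can
stand in for a smaller one. Define the \emph{pruned filter} by deleting, after
each update \eqref{eq:subset}, every pair $(s,c)$ for which some $(s,c')$ with
$c'>c\ge1$ is present.

\begin{proposition}[pruning]\label{prop:prune}
For an NFA $\A$ with state set $S$, the pruned filter is sound and masks every
position that $\M_{\A,N}$ masks. Its non-buffer part has at most $(N+1)^{|S|}$
reachable states.
\end{proposition}

Without pruning, the three-state NFA for
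$\mathtt a(\mathtt a+\mathtt b)^*\mathtt c$ already gives at least $2^N$
reachable non-buffer states. Indeed, after a word in
$\{\mathtt a,\mathtt b\}^N$, the counters at the middle state record exactly
where $\mathtt a$ occurred.

\section{Related Work}\label{sec:related}
The filters, the idea of passing the buffer on overflow, and the statements of
Thm.~\ref{thm:sound} and Cor.~\ref{cor:untimed} are due to Waga and
Hasuo~\cite{WH18}. The only earlier proofs that we know are those in the
appendix of their arXiv version.

Their proof of timed soundness is itself short, and has three stages. It lifts
the accepting run to $\Actr$, with counter $((k-i)\bmod N)+1$ at position $k$.
It transfers that run to the determinization by a simulation result
\cite[Prop.~IV.6]{WH18}, which is stated without proof. It then examines the
buffer at the ends $i+Nm-1$ of the full blocks and at the end $j$ of the match,
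and concludes that these pieces cover $[i,j]$. The invariant \eqref{eq:inv}
replaces all three stages. Its first half is the standard simulation argument,
carried out in place. Its second half makes the residue formula, the blocks and
the covering step unnecessary.

Prop.~\ref{prop:prune} shows that the invariant asks less of the filter than
the block argument does. Take the three-state NFA for
$\mathtt{aa}^*\mathtt b$, with $N=2$ and $w=\mathtt{aaab}$. At position $2$ the
lifted run of the match $[2,4]$ has counter $1$, and pruning deletes it in
favor of counter $2$. The block argument loses the run it follows, whereas
\eqref{eq:inv} continues to hold.

In the untimed setting, \cite{WH18} proves soundness by a separate block
argument. Completeness and monotonicity come from a lemma that describes the
masked positions by inequalities between residues; monotonicity needs a further
case analysis on residues for the two buffer sizes. Thm.~\ref{thm:exact} is a
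counterpart of that lemma in terms of languages.

Timed pattern matching was introduced in~\cite{UFAM14}; see~\cite{WAH16} for
patterns given by TA. One-clock determinization comes from the work of Krichen
and Tripakis on conformance testing~\cite{KT09}. Keeping one preferred thread
per NFA state, as in Prop.~\ref{prop:prune}, is a familiar device in regular
expression matching; see the account of Thompson's and Pike's implementations
in~\cite{Cox09}.

\section{Conclusions and Future Work}
Soundness of the filter of Waga and Hasuo follows from one invariant, in which
the counter serves only as a bound. The same proof covers timed and untimed
patterns.

Like the original theorem, Thm.~\ref{thm:sound} concerns segments whose clocks
start at $\tau_{i-1}$. It makes no claim about windows that open strictly
between two events. Adapting the filter to those, and measuring the practical
effect of pruning, are natural next steps.

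\begin{thebibliography}{9}
\bibitem{UFAM14}
D.~Ulus, T.~Ferr\`ere, E.~Asarin, and O.~Maler, ``Timed pattern matching,'' in
\emph{Proc.\ FORMATS}, 2014.

\bibitem{WAH16}
M.~Waga, T.~Akazaki, and I.~Hasuo, ``A Boyer-Moore type algorithm for timed
pattern matching,'' in \emph{Proc.\ FORMATS}, 2016. arXiv:1606.07207.

\bibitem{WH18}
M.~Waga and I.~Hasuo, ``Moore-machine filtering for timed and untimed pattern
matching,'' \emph{IEEE Trans.\ Comput.-Aided Design Integr.\ Circuits Syst.},
2018, doi:10.1109/TCAD.2018.2857358. Version with proofs: arXiv:1810.09633.

\bibitem{AD94}
R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theor.\ Comput.\
Sci.}, vol.~126, no.~2, pp.~183--235, 1994.

\bibitem{KT09}
M.~Krichen and S.~Tripakis, ``Conformance testing for real-time systems,''
\emph{Formal Methods Syst.\ Des.}, vol.~34, no.~3, pp.~238--304, 2009.

\bibitem{Cox09}
R.~Cox, ``Regular expression matching: the virtual machine approach,'' 2009.
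\url{https://swtch.com/~rsc/regexp/regexp2.html}
\end{thebibliography}

\appendices
\section{Omitted Proofs}

\subsection{Proof of Thm.~\ref{thm:exact}}
\begin{proof}
Suppose $a_i\dots a_j\in L_N(\A)$ with $i\le j$, and take a run that witnesses
this. The induction for \eqref{eq:inv} does not use acceptance, so it applies
to this run. Its counter starts at $0$ and advances by $c\mapsto c^{+}$, hence
ends at $N$ if $N$ divides $j-i+1$. Thus the last state $(r_j,c)$ is releasing
for both kinds of word in $L_N(\A)$. By \eqref{eq:buffer} and \eqref{eq:inv},
all of $[i,j]$ is passed.

Conversely, let $k$ be passed. By \eqref{eq:buffer}, $k\in[j-c+1,j]$ for some
$j$ and some releasing $(s,c)\in\cS_j$. Then $c\ge1$, and so $j\le n$, because
no transition of $\A$ reads $\bot$. Trace $(s,c)$ backwards through
\eqref{eq:subset} until the counter is $0$, say at $(s_0,0)\in\cS_{i-1}$. This
gives a run of $\A$ over $a_i\dots a_j$ that ends in $s$. Its length is at
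least $c$, so $k\in[i,j]$. Its length is also congruent to $c$ modulo $N$.
Since $s\in S_F$ or $c=N$, we get $a_i\dots a_j\in L_N(\A)$.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:untimed}}
\begin{proof}
By Thm.~\ref{thm:exact}, soundness follows from $L(\A)\subseteq L_N(\A)$, and
monotonicity from $L_{mN}(\A)\subseteq L_N(\A)$.

For completeness, obtain $\A'$ by deleting every transition from whose target
no accepting state is reachable. The language is unchanged. A nonempty word
with a run of $\A'$ is a prefix of an accepted word, which has length at most
$N$. If the length of the prefix is a multiple of $N$, the two words coincide.
So every nonempty word of $L_N(\A')$ lies in $L(\A)$, and Thm.~\ref{thm:exact}
gives the claim.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:prune}}
\begin{proof}
Pruning affects neither \eqref{eq:buffer} nor the presence of $(s_0,0)$. In the
induction step for \eqref{eq:inv}, the pair $(r_{t+1},c^{+})$ is present before
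pruning, so some $(r_{t+1},c')$ with $c'\ge c^{+}$ survives. Since
$[i,t+1-c']\subseteq[i,t+1-c^{+}]$, the invariant holds with $c'$. The rest of
the soundness proof is unchanged.

The update \eqref{eq:subset} is monotone in $\cS$, so after every input the
pruned set is contained in the unpruned one. By \eqref{eq:buffer}, pruning
passes no additional position. Finally, a pruned set consists of $(s_0,0)$ and,
for each $s\in S$, at most one pair $(s,c)$ with $c\in[1,N]$. There are
$(N+1)^{|S|}$ such sets.
\end{proof}

\end{document}
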